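# The Factor of Two in Minsum Scheduling on Perfect Conflict Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider preemptive scheduling of conflicting jobs to minimize the weighted sum of completion times, when the conflict graph is perfect. The best known ratio, $2e\approx 5.436$, is due to Gandhi, Halldórsson, Kortsarz and Shachnai. It is the product of a factor $2$ lost in a linear program and a factor $e$ lost in partitioning the jobs into blocks. We ask which of these losses belongs to the problem itself.

We show that the factor $2$ does. For every $\eta>0$, approximation within $2-\eta$ is NP-hard, even on weakly chordal graphs with unit weights and long jobs. This is asymptotically tight: if all job lengths are at least $p$, a ratio of $2+O(p^{-1/4})$ is achievable. For arbitrary integer lengths we give a randomized algorithm with expected ratio $3.592$.

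## 1. INTRODUCTION

### 1.1 The problem

An instance consists of a conflict graph $G=(V,E)$, a positive integer length $x_v$ and a weight $w_v$ for each job $v\in V$. A schedule assigns $x_v$ unit-time *rounds* to each job $v$, so that adjacent jobs receive disjoint sets of rounds. The completion time of a job is its last round. In *preemptive sum multicoloring* (pSMC) we minimize the weighted sum of completion times, and $OPT$ denotes the minimum. With unit lengths, this is *sum coloring* (SC). We also consider *continuous preemption*, where jobs may be interrupted at any real time.

For $S\subseteq V$, let $\omega(S)$ be the largest total length of a clique in $S$. For a nonnegative vector $y$ on $V$, let $\omega(y)$ be the largest $y$-weight of a clique.

### 1.2 The question

Gandhi et al. [2008] reduce the minsum objective to the makespan objective. They compute values $f^*_v$ with two properties, for some $d\ge1$.

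**(P1)** $\sum_v w_vf^*_v\le OPT$.

**(P2)** $\max_{v\in S}f^*_v\ge\omega(S)/d$ for every nonempty $S\subseteq V$.

Their linear program satisfies both with $d=2$. (They apply (P2) only to certain blocks $S$, but their proof gives it for all sets.) Scheduling the blocks one after another then costs a further factor $e$ on perfect graphs.

Perfect graphs are the case in which cliques describe the makespan exactly, and a heaviest clique can be found efficiently. One might therefore expect a stronger relaxation to bring $d$ close to $1$. Can $d=2$ be improved at all? If not, can some other method avoid this factor?

### 1.3 Our Results

We answer both questions in the negative, unless P = NP (Sections 2, 3 and 6). For every fixed $\eta>0$ and $p$, it is NP-hard to approximate pSMC within $2-\eta$ on perfect graphs with all lengths at least $p$. It is also NP-hard to compute values satisfying (P1) and (P2) for any constant $d<2$. Both results hold for unit weights and for *weakly chordal* graphs, which have no induced cycle of length at least five and no induced complement of one.

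The factor $e$ can be reduced. It vanishes as the jobs become long (Section 4), so the approximation threshold tends to exactly $2$. For arbitrary lengths it can be replaced by $1.796$ (Section 5), which gives pSMC the ratio that Gandhi et al. obtained for SC. Table I summarizes the results.

| Perfect graphs | *u.b.* | *l.b.* |
|---|---|---|
| pSMC | **3.592**, randomized (5.436) | $\mathbf{2-\eta}$ ($33/32-\eta$) |
| pSMC, lengths at least $p$ | $\mathbf{2+O(p^{-1/4})}$ (5.436) | $\mathbf{2-\eta}$ |
| Continuous preemption | $2+\eta$ | $\mathbf{2-\eta}$ |

*Table I. New bounds are in boldface, with previous bounds in parentheses. Lower bounds assume P ≠ NP.*

Our hard instances use jobs of different lengths, so they give no lower bound for SC. For pSMC with short jobs, the gap between $2$ and $3.592$ remains open.

*Techniques.* We would like to turn the hyperedges of a hard hypergraph into cliques, but this destroys perfection. Instead, we place all the vertices in a single clique and let other jobs enforce the hyperedge constraints. One such gadget gives only a tiny gap, since the enforcing jobs must carry almost all the weight. We therefore use smaller copies of the entire instance as the enforcing jobs. In the negative case, the weight that a copy leaves unfinished is bounded below by a strictly convex function of the time it receives. Sharing time unequally among the copies is thus penalized, and these penalties add up over the levels of the recursion.

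### 1.4 Related Work

Bar-Noy et al. [2000] introduced sum multicoloring and obtained a ratio of $16$ for pSMC on perfect graphs. To our knowledge, the ratio $2e$ of Gandhi et al. [2008] has not been improved. The known hardness comes from SC on bipartite graphs, which is APX-hard [Bar-Noy and Kortsarz 1998] and has threshold $33/32$ [Turowski et al. 2027]. For SC on chordal graphs, DeHaan and Friggstad [2023] give a ratio of $1.796+\eta$.

With continuous preemption, randomly stretching a fractional schedule gives a ratio of $2+\eta$ [Schulz and Skutella 1997; Queyranne and Sviridenko 2002]. Lindermayr et al. [2025] prove this for general packing constraints. Section 4 combines this known method with a conversion to integer rounds. Section 5 is related in spirit to the reweighting of fractional schedules by Bansal et al. [2021].

For general packing constraints, the factor $2$ is optimal by the hardness of concurrent open shop [Bansal and Khot 2010; Sachdeva and Saket 2013]. We borrow from that work the use of hyperedges as capacity constraints. Our starting point is a theorem of Guruswami and Lee [2018]. Guruswami et al. [2026] applied it to precedence scheduling, and we use their cyclically recolored copies in Lemma 2.4. Repeated gluing along cliques was used by Charbit et al. [2016] to construct perfect graphs of large clique-chromatic number.

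## 2. THE TOOLS

### 2.1 The clique bound

We use the following standard fact [Lovász 1972; Grötschel et al. 1993].

**FACT 2.1.** *Let $G$ be perfect and let $y$ be a nonnegative integer vector. There are $\omega(y)$ independent sets that contain each $v$ exactly $y_v$ times. They can be found in polynomial time, as a list of sets with multiplicities. A maximum weight clique can also be found in polynomial time.*

For an instance $I$, define
$$U_I(t)=\min\{w(V\setminus S):\ S\subseteq V,\ \omega(S)\le t\},\qquad CB(I)=\int_0^\infty U_I(t)\,dt .$$
We call $CB(I)$ the *clique bound*. The definition also applies to rational lengths. Scaling all lengths, or all weights, scales $CB$ by the same factor.

**LEMMA 2.2.** *Every schedule costs at least $CB(I)$, even with continuous preemption. If $f^*$ satisfies (P2), then $d\sum_v w_vf^*_v\ge CB(I)$.*

PROOF. Let $C_v$ be the completion time of $v$, or let $C_v=df_v^*$. In both cases, the set $S_t=\{v:C_v\le t\}$ satisfies $\omega(S_t)\le t$. Hence $\sum_v w_vC_v=\int_0^\infty w(V\setminus S_t)\,dt\ge CB(I)$. □

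### 2.2 A hard partition problem

**THEOREM 2.3** [Guruswami and Lee 2018, Theorem 1.1]. *For all integers $Q,L\ge2$ and every $\epsilon_0>0$ there is $\delta_0>0$ such that it is NP-hard to distinguish the following cases for a $QL$-uniform hypergraph.*

- *(Yes) There is an $L$-coloring in which every hyperedge has at least $Q-1$ vertices of each color.*
- *(No) Every set containing at least an $\epsilon_0$ fraction of the vertices contains at least a $\delta_0$ fraction of the hyperedges.*

We allow parallel hyperedges. Any weights on vertices or hyperedges are removed in the standard way, by duplication.

We need a version in which the constraints form partitions. For a partition $P$, write $P(u)$ for the part containing $u$.

**LEMMA 2.4.** *Let $L\ge2$ be an integer and $\epsilon=1/L$. There is $\delta>0$, with $1/\delta$ an integer, such that the following cases are NP-hard to distinguish. The input is a set $X$ of size $N$ and a list $\mathcal P$ of partitions of $X$.*

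- *(Yes) $X$ has an $L$-coloring with color classes of equal size, in which each part $B$ of each $P\in\mathcal P$ has at most $(1+\epsilon)\epsilon|B|$ elements of any one color.*
- *(No) If $S\subseteq X$ and $|S|\ge\epsilon N$, then $\Pr[P(u)\subseteq S]\ge\delta$ for independent uniform $P\in\mathcal P$ and $u\in X$.*

PROOF. Apply Theorem 2.3 with $Q=L^2$ and $\epsilon_0=\epsilon/2$, and put $k=QL$. Let the hypergraph have vertex set $W$ and $m$ hyperedges. By duplicating all hyperedges, we may assume that $m\ge|W|$.

Put $\Delta=2km/(\epsilon|W|)$. At most $\epsilon|W|/2$ vertices have degree above $\Delta$. Delete the hyperedges that meet these vertices, and greedily divide the remaining hyperedges into at most $k\Delta$ matchings (at least one, possibly empty).

Let $X=W\times[k]$. For each matching $M$ and each $a\in[k]$, form a partition of $X$. Its parts are the sets $e\times\{a\}$ for $e\in M$, and one part $R$ containing all other elements. Thus $|\mathcal P|\le k^2\Delta$.

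In the Yes case, let $\chi$ be the given coloring, and give $(v,a)$ the color $\chi(v)+a \bmod L$. Since $L$ divides $k$, every color class has size $N/L$. A part $e\times\{a\}$ has at most $Q+L-1\le(1+\epsilon)Q$ elements of one color. The part $R$ has at most
$$N/L-(Q-1)|M|=|R|/L+|M|$$
elements of one color. This is within the required bound, because $|R|\ge(k-1)|W|\ge L^2|M|$.

In the No case, let $|S|\ge\epsilon N$. Then $S$ contains an $\epsilon$ fraction of some layer $W\times\{a\}$. After discarding the vertices of high degree, an $\epsilon/2$ fraction remains. So $S$ contains $e\times\{a\}$ for at least $\delta_0m$ undeleted hyperedges $e$, and
$$\Pr[P(u)\subseteq S]\ge\frac{k\delta_0m}{N|\mathcal P|}\ge\frac{\epsilon\delta_0}{2k^3}.\qquad\square$$

## 3. THE LOWER BOUND

### 3.1 The construction

Fix $L,\epsilon,\delta$ and an input $(X,\mathcal P)$ as in Lemma 2.4. Let
$$\psi(t)=\max(1-t,0)^2,\qquad \lambda=\delta\epsilon^3,\qquad r=L/\lambda .$$
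For $j=1,\dots,L$, put
$$D_j=(j+1)\epsilon,\qquad \pi_j=\psi((j-1)\epsilon)-\psi(j\epsilon).$$
Since $\psi$ is nonincreasing and the sum below telescopes,
$$\sum_{j:\ j\epsilon\ge t}\pi_j\ge\psi(t)\qquad\text{for all }t\ge0.\tag{1}$$
Also $D_j\le s+2\epsilon$ for $s\in[(j-1)\epsilon,j\epsilon]$. Therefore
$$\mu:=\sum_j\pi_jD_j\le\int_0^1(s+2\epsilon)\cdot 2(1-s)\,ds=\tfrac13+2\epsilon.\tag{2}$$

We define instances $I_0,\dots,I_r$, with rational lengths for now. The instance $I_0$ has $L$ pairwise nonadjacent jobs, and job $j$ has length $D_j$ and weight $\pi_j$. For $i\ge1$, the instance $I_i$ is the disjoint union of $L$ gadgets. Gadget $j$ is built as follows.

(i) Its *core* is a clique, identified with $X$. Each core job has length $D_j/N$ and weight $\lambda\pi_j/N$.

(ii) For each $P\in\mathcal P$ and $u\in X$, it contains a copy $F_{P,u}$ of $I_{i-1}$. In this copy, lengths are divided by $N$ and weights by $LN|\mathcal P|$.

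(iii) Each job of $F_{P,u}$ is adjacent to all core jobs outside $P(u)$, and to all jobs of $F_{P,u'}$ for every $u'\ne u$.

There are no further edges. For a part $B$ of $P$, we call the $F_{P,u}$ with $u\in B$ the *copies of $B$*. Since $r$ is a constant, $I_r$ has polynomial size.

**LEMMA 3.1.** *The graph of $I_i$ is weakly chordal, and hence perfect.*

PROOF. Cycles of length at least five and their complements are connected, have no clique cutset, and have no nontrivial module. Hence weak chordality is preserved by disjoint union, by gluing along a clique, and by substituting a weakly chordal graph for a vertex.

Fix $P$, and consider the core together with the copies $F_{P,u}$, each contracted to one vertex. This graph is the complete join, over $B\in P$, of graphs consisting of two disjoint cliques. It has no induced four-vertex path, so it is weakly chordal. The gadget is obtained by substituting the copies back and gluing the resulting graphs along the core. The claim follows by induction. Weakly chordal graphs are perfect [Hayward 1985]. □

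### 3.2 The Yes case

Divide time into *slots* of length $\tau=(1+\epsilon)\epsilon^2$. A *plan* distributes the length of each job among the slots, so that every clique receives a total of at most $\tau$ in each slot. A job completes at the end of the last slot in which it receives a positive amount.

**LEMMA 3.2.** *In the Yes case, $I_i$ has a plan of cost at most $(1+\epsilon)^2\mu\,(1+i\lambda/2)$, in which all amounts are multiples of $\epsilon^2/N^i$.*

PROOF. In $I_0$, give job $j$ the amount $\epsilon^2$ in each of the first $L(j+1)$ slots. It completes at time $(1+\epsilon)D_j$, so the cost is $(1+\epsilon)\mu$.

For $i\ge1$, let each copy follow the plan of $I_{i-1}$ with all amounts divided by $N$. Completion times are unchanged. There are $LN|\mathcal P|$ copies, so together they cost as much as the plan of $I_{i-1}$.

In gadget $j$, give a core job of color $c\in[L]$ the amount $\epsilon/N$ in each of the slots $(c-1)(j+1)+1,\dots,c(j+1)$. It completes at time $c\epsilon(1+\epsilon)D_j$. The average of $c\epsilon$ over the core is $(1+\epsilon)/2$. Hence all the cores together cost $\lambda(1+\epsilon)^2\mu/2$.

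It remains to check feasibility. A clique $C$ of a gadget meets the copies of at most one partition $P$; if it meets none, choose any $P$. For each part $B\in P$, the clique meets at most one of the following two sets.

- The core jobs in $B$. Only one color is processed in a slot, so they receive at most $(1+\epsilon)\epsilon|B|\cdot\epsilon/N=\tau|B|/N$.
- The copies of $B$. By induction, $C$ receives at most $\tau/N$ in each of these $|B|$ copies.

Summing over $B\in P$ gives at most $\tau$. □

### 3.3 The No case

We use the following inequality, valid for $0\le t\le1$ and $z\ge0$:
$$\psi(z)\ge\psi(t)-2(1-t)(z-t)+(\min(z,1)-t)^2.\tag{3}$$
For $z\le1$ it is an identity. For $z>1$, the right side equals $2(1-t)(1-z)\le0$.

**LEMMA 3.3.** *In the No case, $U_{I_i}(t)\ge\big(1+i\lambda(1-\epsilon)\big)\psi(t)$ for all $t\ge0$.*

PROOF. For $i=0$, this follows from (1), since $j\epsilon\ge t$ implies $D_j>t$.

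Let $i\ge1$, and write $a=1+(i-1)\lambda(1-\epsilon)$. We may assume that $t<1$. Fix a set $S$ with $\omega(S)\le t$, and call the jobs outside $S$ *unfinished*.

Consider gadget $j$. Let $\ell_{P,u}=N\,\omega(S\cap F_{P,u})$. For a part $B\in P$, let $\ell_{P,B}$ be the average of $\ell_{P,u}$ over $u\in B$. Define
$$z_{P,B}=\begin{cases}\max(\ell_{P,B},D_j)&\text{if all core jobs of }B\text{ are in }S,\\ \ell_{P,B}&\text{otherwise.}\end{cases}$$
The set $S$ contains a clique of length $|B|z_{P,B}/N$ that lies either in $B$ or in the copies of $B$. For a fixed $P$, the union of these cliques over $B\in P$ is again a clique, by (i) and (iii). Hence
$$\sum_{B\in P}\frac{|B|}{N}\,z_{P,B}\le t .$$
Let $Z_j=z_{P,P(u)}$ for uniformly random $P$ and $u$. We have shown that $\mathbf E[Z_j]\le t$.

By induction, the unfinished weight in $F_{P,u}$ is at least $a\,\psi(\ell_{P,u})/(LN|\mathcal P|)$. Since $\psi$ is convex and nonincreasing,
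$$\sum_{u\in B}\psi(\ell_{P,u})\ge|B|\,\psi(\ell_{P,B})\ge|B|\,\psi(z_{P,B}).$$
So the unfinished weight in the copies of gadget $j$ is at least $a\epsilon\,\mathbf E[\psi(Z_j)]$. Now apply (3), use $\mathbf E[Z_j]\le t$, and sum over the $L$ gadgets. The unfinished weight in all copies is at least
$$a\,\psi(t)+a\epsilon\sum_{j=1}^L\mathbf E\big[(\min(Z_j,1)-t)^2\big].\tag{4}$$

We distinguish two cases.

*Case 1: for some $j$ with $j\epsilon\ge t$, the set $S$ contains at least $\epsilon N$ jobs of core $j$.* By Lemma 2.4, with probability at least $\delta$ we have $Z_j\ge D_j\ge t+\epsilon$. In that event,
$$(\min(Z_j,1)-t)^2\ge\min(\epsilon,1-t)^2\ge\epsilon^2\psi(t).$$
As $a\ge1$, the quantity (4) is at least $(a+\delta\epsilon^3)\psi(t)=(a+\lambda)\psi(t)$.

*Case 2: there is no such $j$.* Then every core $j$ with $j\epsilon\ge t$ has unfinished weight at least $(1-\epsilon)\lambda\pi_j$. By (1), the cores add at least $\lambda(1-\epsilon)\psi(t)$ to (4).

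In both cases the unfinished weight is at least $(a+\lambda(1-\epsilon))\psi(t)$. □

### 3.4 The gap

Given a positive integer $p$, let $I$ be $I_r$ with all lengths multiplied by $K=pL^3N^r$. The lengths are now polynomially bounded integers, and each is at least $p$.

In the Yes case, scale the plan of Lemma 3.2 by $K$. Each slot becomes $K\tau$ rounds, and $K\tau$ and all the amounts are integers. By Lemma 3.1 and Fact 2.1, the amounts of each slot can be scheduled within that slot. Using (2) and $r\lambda=L$, we get
$$OPT\le Y:=\frac K3(1+\epsilon)^2(1+6\epsilon)\Big(1+\frac L2\Big).$$

In the No case, Lemma 3.3 gives $U_{I_r}(t)\ge L\psi(t)$. Hence
$$CB(I)\ge\frac{KL}{3}=\frac{2Y}{(1+\epsilon)^2(1+6\epsilon)(1+2\epsilon)} .$$
Taking $L$ large and applying Lemma 2.2, we obtain our main result.

**THEOREM 3.4.** *Fix $\eta>0$ and $p\ge1$. Given a number $Y>0$ and a weakly chordal instance $I$ with polynomially bounded integer lengths, all at least $p$, it is NP-hard to distinguish $OPT\le Y$ from $CB(I)\ge(2-\eta)Y$. Consequently, it is NP-hard to approximate pSMC on such instances within any constant smaller than $2$.*

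## 4. SCHEDULING LONG JOBS

We now show that the constant $2$ in Theorem 3.4 cannot be increased. Let $0<\epsilon\le1/3$ be rational, and let $h=\lceil2/\epsilon^3\rceil$. Assume that $G$ is perfect and that all lengths are at least $h/\epsilon$.

Put $t_0=0$ and $t_j=(1+\epsilon)^{j-1}$ for $j\geq 1$, stopping once $t_j\ge\sum_vx_v$. Let $y_{v,j}\ge0$ denote the processing of $v$ in $(t_{j-1},t_j]$. Consider the program
$$\text{minimize}\ \sum_v w_v\sum_j\frac{t_j\,y_{v,j}}{x_v}\qquad\text{subject to}\qquad\sum_jy_{v,j}=x_v\ \ \forall v,\qquad\omega(y_{\cdot,j})\le t_j-t_{j-1}\ \ \forall j.$$
Its value $LP$ is at most $(1+\epsilon)OPT$. Fact 2.1 provides a separation oracle, so it can be solved in polynomial time.

Let $Y_{v,j}=\sum_{i\le j}y_{v,i}$, with $Y_{v,j}=0$ for $j\le0$. For $\alpha\in(0,1]$, let $j_v$ be the least $j$ with $Y_{v,j}\ge\alpha x_v$. Then $\int_0^1\sum_vw_vt_{j_v}\,d\alpha=LP$. So if $\alpha$ has density $2\alpha$, the expectation of $\sum_vw_vt_{j_v}/\alpha$ is $2LP$. This expression is minimized at one of the polynomially many values $\alpha=Y_{v,j}/x_v$.

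**Algorithm LONG**

(i) Solve the program, and choose $\alpha$ with $\sum_vw_vt_{j_v}/\alpha\le2LP$.

(ii) For $j=1,2,\dots$, use Fact 2.1 to form a block of rounds that offers each job $v$ exactly $\big\lfloor\big((1+3\epsilon)y_{v,j}+\epsilon^2Y_{v,j}\big)/\alpha\big\rfloor$ rounds.

(iii) Run the blocks in order. Each job takes the first $x_v$ rounds offered to it.

The term $\epsilon^2Y_{v,j}$ protects jobs whose processing is spread so thinly that rounding down would erase it.

**LEMMA 4.1.** *Job $v$ completes by time $(1+5\epsilon)t_{j_v}/\alpha$.*

PROOF. Since $\omega(Y_{\cdot,j})\le t_j$, block $j$ has at most $\big((1+3\epsilon)(t_j-t_{j-1})+\epsilon^2t_j\big)/\alpha$ rounds. Also $\sum_{i\le j}t_i\le(1+\epsilon)t_j/\epsilon$. So the first $j$ blocks have at most $(1+5\epsilon)t_j/\alpha$ rounds.

Consider the blocks with indices in $(j_v-h,j_v]$. If $Y_{v,j_v-h}\ge\epsilon\alpha x_v$, each of them offers $v$ at least $\epsilon^3x_v-1$ rounds. Their total is at least $2x_v-h\ge x_v$. Otherwise, the values $y_{v,j}$ of these blocks sum to at least $(1-\epsilon)\alpha x_v$. The number of rounds offered is then at least
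$$(1+3\epsilon)(1-\epsilon)x_v-h\ge(1+\epsilon)x_v-h\ge x_v.\qquad\square$$

The ratio is thus $2(1+\epsilon)(1+5\epsilon)$, and $h/\epsilon=O(\epsilon^{-4})$.

**THEOREM 4.2.** *For sufficiently large $p$, there is a deterministic $(2+O(p^{-1/4}))$-approximation algorithm for pSMC on perfect graphs with all lengths at least $p$.*

## 5. SCHEDULING JOBS OF ARBITRARY LENGTH

### 5.1 Strengthening (P2)

On a perfect graph, the linear program of Gandhi et al. [2008, Sections 4.1 and 5] yields, in polynomial time, values $f_v^*$ that satisfy (P1) and
$$\sum_{v\in C}x_vf^*_v\ge\frac12\Big(x(C)^2+\sum_{v\in C}x_v^2\Big)\qquad\text{for every clique }C.$$
Put $g_v=f^*_v-1/2$. Then $g_v\ge1/2$, and $\sum_{v\in C}x_vg_v\ge x(C)^2/2$ for every clique $C$.

Property (P2) says that the jobs with values up to $t$ fit in $2t$ rounds. The next lemma shows that the same rounds have room for considerably more work.

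**LEMMA 5.1.** *For $t>0$, let $y_v(t)=\lfloor x_v\max(2-g_v/t,\,0)\rfloor$. Then $\omega(y(t))\le2t$.*

PROOF. Let $C$ be a clique. We may assume that $g_v<2t$ for all $v\in C$. Then
$$\sum_{v\in C}y_v(t)\le2x(C)-\frac{x(C)^2}{2t}\le2t.\qquad\square$$

Let $\gamma\approx3.59112$ be the root of $\gamma\ln\gamma=\gamma+1$.

**Algorithm BLOCKS**

(i) Choose $\alpha$ uniformly from $[0,1)$. Use the thresholds $t=\gamma^{\alpha+\ell}$, $\ell\in\mathbb Z$, from the first one above $1/4$ to the first one that is at least $\max_vg_v$.

(ii) For each threshold $t$, form a block of at most $2t$ rounds that offers each job $v$ exactly $y_v(t)$ rounds. Order the rounds of the block by independent uniform keys in $[0,1]$.

(iii) Run the blocks in order. Each job takes the first $x_v$ rounds offered to it.

### 5.2 The approximation ratio

Fix a job $v$, and write $p=x_v$. Let $t=sg_v$ be the first threshold that is at least $g_v$. Then $s$ has density $1/(s\ln\gamma)$ on $[1,\gamma)$. The block of $t$ offers $v$
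$$k(s)=\lfloor p(2-1/s)\rfloor\ge p$$
rounds. The preceding block offers $\lfloor p\max(2-\gamma/s,0)\rfloor$ rounds. So $v$ still needs at most
$$j(s)=\big|\{i\in[p]:\ s<\gamma/(2-i/p)\}\big|\tag{5}$$
rounds.

Suppose that the block has $R\le2t$ rounds. The $j$th smallest of the $k$ keys of $v$ has expectation $j/(k+1)$. The expected position of that round in the block is therefore
$$j+\frac{(R-k)j}{k+1}=\frac{(R+1)j}{k+1}\le\frac{2t\,j}{k+1}+1.\tag{6}$$
The earlier blocks have at most $2t/(\gamma-1)$ rounds in total. Averaging over $s$, the completion time $\tilde f_v$ satisfies
$$\mathbf E[\tilde f_v]\le1+\frac{2g_v}{\ln\gamma}(1+J_p),\qquad\text{where}\quad J_p=\int_1^\gamma\frac{j(s)}{k(s)+1}\,ds.\tag{7}$$

**LEMMA 5.2.** *For every $p\ge1$, $J_p\le(\gamma-1)/2$.*

PROOF. Note that $(\gamma-1)/2>1.295$. For $p=1$ we have $j=k=1$, and equality holds.

For $p=2$, the integrand is $2/3$ on $[1,2)$, is $1/2$ on $[2,2\gamma/3)$, and is $1/4$ afterwards. So $J_2=5\gamma/12-1/3<1.17$.

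Let $p\ge3$. By (5) and the inequality $k(s)+1>p(2-1/s)$,
$$J_p\le A_p:=\frac1p\sum_{i=1}^pH(i/p),$$
where
$$H(a)=\int_1^{\gamma/(2-a)}\frac{s\,ds}{2s-1}=\frac{\gamma}{2(2-a)}-\frac12+\frac14\ln\frac{2\gamma-2+a}{2-a}.$$
The function $H$ is increasing on $[0,1]$. It is also convex there, since the logarithm has second derivative $(2-a)^{-2}-(2\gamma-2+a)^{-2}>0$.

It follows that $A_p$ is nonincreasing in $p$. Indeed, for $1\le i\le p+1$ we have $i/(p+1)\le(i(p-1)+1)/p^2$, and so
$$H\Big(\frac i{p+1}\Big)\le\frac{i-1}{p}H\Big(\frac{i-1}p\Big)+\frac{p+1-i}{p}H\Big(\frac ip\Big),$$
where the last term is absent for $i=p+1$. Summing over $i$ gives $A_{p+1}\le A_p$. Finally,
$$A_3<(0.877+1.217+1.752)/3<1.29.\qquad\square$$

By (7) and Lemma 5.2,
$$\mathbf E[\tilde f_v]\le1+\frac{\gamma+1}{\ln\gamma}\,g_v=1+\gamma g_v\le\gamma f_v^*.$$
By (P1), the expected cost is at most $\gamma\cdot OPT$.

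### 5.3 An efficient implementation

The analysis uses only lower bounds on the numbers of rounds offered and upper bounds on the lengths of the blocks. We may therefore round each threshold up to a rational number within a factor $1+\epsilon$, losing at most that factor.

When lengths are given in binary, we sort the rounds by only the first $\kappa$ bits of their keys, and group equal independent sets in case of ties. This adds at most $R2^{-\kappa}\le2\gamma2^{-\kappa}g_v$ to (6), so a constant $\kappa$ suffices. A block then has a polynomial-size description. To generate it, we split each multiplicity in Fact 2.1 by binomial samples, which take time polynomial in its bit length [Farach-Colton and Tsai 2015].

**THEOREM 5.3.** *There is a randomized algorithm for pSMC on perfect graphs that runs in expected polynomial time and has expected cost at most $3.592\cdot OPT$.*

## 6. EXTENSIONS

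*Unit weights.* The weights in Section 3 have a polynomially bounded common denominator. Scale them to integers, and replace each job $v$ by $w_v$ pairwise nonadjacent twins of weight one. This is a substitution, so the graph remains weakly chordal. The schedule of the Yes case carries over. The function $U_I$ is unchanged by the replacement, because adding a twin of a member of $S$ does not increase $\omega(S)$.

**COROLLARY 6.1.** *Theorem 3.4 holds for unit weights.*

*The parameter $d$.* Suppose that $f^*$ satisfies (P1) and (P2) for a constant $d<2$, and choose $\eta<2-d$ in Theorem 3.4. In the Yes case, $\sum_vw_vf_v^*\le Y$. In the No case, Lemma 2.2 gives $\sum_vw_vf^*_v\ge(2-\eta)Y/d>Y$.

**COROLLARY 6.2.** *Unless P = NP, no polynomial-time algorithm computes values satisfying (P1) and (P2) with a constant $d<2$, even on weakly chordal graphs with unit weights.*

Thus the linear program of Gandhi et al. already attains the best possible $d$.

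*Continuous preemption.* The schedule of the Yes case remains feasible in this model, and Lemma 2.2 covers the No case. For the upper bound, note that the program of Section 4 is also a relaxation of this model. We may scale up all lengths, apply Algorithm LONG, and scale the schedule back down.

**COROLLARY 6.3.** *With continuous preemption, the problem on perfect graphs has a $(2+\eta)$-approximation algorithm for every fixed $\eta>0$. It has no approximation algorithm with a constant ratio below $2$, unless P = NP.*
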